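\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\sign}{sign}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}

\begin{document}
\frenchspacing

\title[Damping of an inhomogeneous string]
{Minimum-time damping \\ of a smooth symmetric inhomogeneous string}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the fastest stopping of a closed string by a bounded force acting at one point.
The density is smooth and positive, and both the density and the states are symmetric about this point.
For a homogeneous string the minimum time is known to grow linearly with the uniform norm of the initial slope and velocity.
We prove that this law fails for every nonconstant density of our class:
the worst-case time over states of norm at most $R$ is $R(\log R)^{1/2+o(1)}$.
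The delay is caused by Besicovitch configurations of wave packets.
For multiples of a fixed state a linear law does hold, with a coefficient comparable to the square root of the energy,
if the slope and velocity have modulus of continuity $O(|\log s|^{-\gamma})$ with $\gamma>1/2$.
For $0<\gamma<1/2$ it fails for a Baire generic state with this modulus.

\medskip\noindent
\textsc{Keywords} minimum time, reachable sets, wave packets, Besicovitch sets

\medskip\noindent
\textsc{MSC 2010:} 93B03, 93B07, 35L05, 42B25.
\end{abstract}

\maketitle

\section{Introduction}

Suitably rescaled reachable sets of a finite-dimensional linear system converge as time goes to infinity~\cite{GO}.
For nonresonant oscillators, the norm defined by the limit body gives the asymptotics of the minimum time~\cite{FO1}.
Ovseevich and Fedorov~\cite{OF,FO2} extended this theory to the homogeneous closed string.
Its state is described by one function $g$, the sum of the slope and the velocity, and the minimum stopping time is asymptotic to $2\pi\|g\|_\infty$.
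Lokutsievskiy and Ovseevich~\cite{LO} treated the stop at a prescribed position.
They also raised the question of whether the success of the method is accidental or extends to more general systems \cite[Section~1.1]{LO}.

In this paper we settle the question for the minimum stopping time of every closed string with a smooth, positive, even and nonconstant density.
The main result is that the worst-case time $\tau_*(R)$ over symmetric states with $\|g\|_\infty\le R$ satisfies, for large $R$ and each $\varepsilon>0$,
\[
 cR(\log R)^{1/2}\le\tau_*(R)\le C_\varepsilon R(\log R)^{1/2+\varepsilon}
\]
(Theorem~\ref{worst}).
Thus no control, feedback or not, achieves the linear time of the homogeneous case.
The limit body still exists, but it is now comparable to the energy ball (Theorem~\ref{limit}).
It predicts the minimum time for multiples of a state with modulus of continuity $O(|\log s|^{-\gamma})$ if $\gamma>1/2$,
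and generically fails to do so if $0<\gamma<1/2$ (Theorem~\ref{threshold}).
No nonresonance condition is needed.

These results follow from an $L^1$ observability inequality whose growth in large time we determine up to a factor $(\log T)^{\varepsilon}$.
Related work concerns $L^\infty$-minimal controls for constant coefficients~\cite{GL},
$L^2$ observability constants~\cite{HLP},
and $L^1$ bounds for exponential sums with sparse frequencies~\cite{JKSW}.

Several ideas are borrowed.
The lower bound places wave packets on a Besicovitch set, as in Fefferman~\cite{Fef}, and the set is a variant of those of Sawyer~\cite{Saw} and Keich~\cite{Kei}.
In the upper bound, the logarithm comes from a count of crossings in the manner of C\'ordoba~\cite{Cor}.
The removal of heavy packets scale by scale resembles the pruning of Guth, Maldague and Wang~\cite{GMW}.
The replacement of a unitary matrix by a stochastic one through network flows appears in Aaronson~\cite{Aar}.

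\section{Problem statement}

We study the system
\begin{equation}\label{string}
 a(x)\frac{\partial^2f}{\partial t^2}=\frac{\partial}{\partial x}\Big(a(x)\frac{\partial f}{\partial x}\Big)+u(t)\delta(x),\qquad |u|\le1,
\end{equation}
on the torus $\mathcal T=\R/2\pi\Z$. As in~\cite{OF}, the displacement $f$ is even in $x$.
\emph{Throughout the paper $a\in C^\infty(\mathcal T)$ is positive, even and not constant, and $a(0)=1$.}
A string of density $a^2$ under unit tension takes this form, in suitable units, if $x$ is the travel time.
The same equation describes a toroidal resonator with cross-section $a$.

Put $g=\sqrt a\,(f_x+f_t)$ and $b=a'/(2a)$.
The odd and even parts of $g$ determine $f_x$ and $f_t$, and $\frac12\|g\|_2^2$ is the energy.
Eq.~(\ref{string}) becomes
\[
 g_t=Ag+u\delta,\qquad (Ag)(x)=g'(x)-b(x)g(-x).
\]
Since $b$ is odd, $A$ is skew-adjoint in $L^2(\mathcal T)$.
The motion is defined by transposition: for smooth real $h$,
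\begin{equation}\label{transp}
 \langle g(T),e^{TA}h\rangle=\langle g(0),h\rangle+\int_0^Tu(t)\,(e^{tA}h)(0)\,dt .
\end{equation}

The goal is to reach $g=0$, which is the stop moving problem of~\cite{OF}.
We denote by $\tau(g)$ the minimum time needed from a real state $g$, and put
\[
 \tau_*(R)=\sup\{\tau(g):\|g\|_\infty\le R\}.
\]
We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for a two-sided bound.
Constants may depend on $a$ and on fixed exponents. The time $T$ is always large.

\section{Reachable sets}

The substitution $y=\sqrt a\,f$ reduces the search for normal modes to the Neumann problem
$-y''+(b'+b^2)y=\omega^2y$ on $[0,\pi]$.
Let $0=\omega_0<\omega_1<\dots$ be its frequencies and $y_n$ its eigenfunctions, extended evenly, with $y_n(0)=1$.
We use the classical asymptotics for a smooth potential \cite[Chapter~1]{Mar}.
The frequencies have a complete expansion in powers of $1/n$,
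\[
 \omega_n=n+\frac\kappa n+\cdots,\qquad
 \kappa=\frac1{2\pi}\int_0^\pi(b'+b^2)\,dx=\frac1{2\pi}\int_0^\pi b^2dx>0.
\]
With $r(x)=\frac12\int_0^x(b'+b^2)-\kappa x$ we have, uniformly in $x$,
\[
 y_n=\cos nx+\frac rn\sin nx+O(n^{-2}),\qquad
 \frac{y_n'}{\omega_n}=-\sin nx+\frac rn\cos nx+O(n^{-2}).
\]
The inhomogeneity of the string will be used only through $\kappa>0$.

Put $\omega_{-n}=-\omega_n$.
The operator $A$ has the orthogonal eigenbasis $\varphi_0=y_0$, $\varphi_{\pm n}=y_n\pm(y_n'-by_n)/(i\omega_n)$.
For all $n\in\Z$ we have $A\varphi_n=i\omega_n\varphi_n$ and $\varphi_n(0)=1$, and for $n\ne0$
\begin{equation}\label{eigen}
 \varphi_n=e^{inx}+\frac{re^{inx}-b\cos nx}{in}+O(n^{-2}).
\end{equation}
There is a smooth real odd function $\mu$ with $\omega_n=n+\mu(n)$ and
\[
 \partial_\xi^j\big(\mu(\xi)-\kappa/\xi\big)=O(\xi^{-2-j}),\qquad \xi\ge1,\ j\ge0 .
\]
Indeed, Borel's lemma gives a symbol with the required expansion, and the rapidly decreasing discrepancy at the integers is corrected by bump functions.
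Put $v=-\mu'$ and fix $N_0\ge8$ such that
\[
 \mu\asymp\xi^{-1},\qquad v\asymp\xi^{-2},\qquad \mu''\asymp\xi^{-3}\qquad(\xi\ge N_0/8).
\]

With a trigonometric polynomial $F=\sum c_ne^{inx}$ we associate
\[
 SF=\sum c_n\varphi_n,\qquad \zeta_F(t)=\sum c_ne^{i\omega_nt},\qquad H_T(F)=\int_0^T|\zeta_F|\,dt,
\]
and $U(t)=e^{it\mu(D)}F$, where $D=-i\partial_x$.
By (\ref{transp}) and the Hahn--Banach theorem, $g$ can be stopped in time $T$ if and only if $\langle g,SF\rangle\le H_T(F)$ for all real $F$.
Thus $H_T$ is the support function of the reachable set in backward time, and
\begin{equation}\label{dual}
 \tau(g)\le T\iff\rho_T(g)\le T,\qquad
 \rho_T(g)=\sup_{F\ne0\ \mathrm{real}}\frac{T\langle g,SF\rangle}{H_T(F)} .
\end{equation}

\begin{lemma}\label{reduction}
We have $\|SF\|_1\asymp\|F\|_1$ and, uniformly for large $T$,
\[
 H_T(F)\asymp\int_0^T\|U(t)\|_1dt .
\]
If $c_n=0$ for $|n|<M$, where $M\ge1$, then $\|SF-F\|_2\lesssim M^{-1/2}\|F\|_1$.
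\end{lemma}

\begin{proof}
The last assertion follows from (\ref{eigen}), Parseval's identity and $|c_n|\le\|F\|_1$.
Hence $S-1$ extends to a compact operator from $L^1$ to $L^2$.
The kernel of $S$ in $L^1$ therefore lies in $L^2$, where $S$ is injective.
By the Fredholm alternative $S$ is invertible in $L^1$.

Take a multiple $\ell$ of $2\pi$ exceeding $2\pi/\inf(\omega_{n+1}-\omega_n)$.
Ingham's inequality~\cite{Ing} says that $\int_0^\ell|\zeta_F|^2dt\asymp\sum|c_n|^2$.
On $[0,\ell]$ we have $e^{i\omega_nt}=e^{int}(1+i\kappa t/n)+O(n^{-2})$.
As above, $F\mapsto\zeta_F$ is then an injective compact perturbation of the periodic extension $L^1(\mathcal T)\to L^1(0,\ell)$, so it is bounded below.
Applied to $U(\cdot+t,t)$, this gives $\int_t^{t+\ell}|\zeta_F|\asymp\|U(t)\|_1$.
Moreover, $\|U(t+s)\|_1\asymp\|U(t)\|_1$ for $|s|\le\ell$, because the sequence $e^{is\mu(n)}-1$ is square summable, uniformly in $s$.
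It remains to integrate in $t$.
\end{proof}

The size of the largest $L^\infty$ ball inside the reachable set is thus governed by
\[
 \Gamma(T)=\sup_{F\ne0}\frac{\|F\|_1}{\frac1T\int_0^T\|U(t)\|_1dt}.
\]
Since $\mu$ is odd, the evolution commutes with complex conjugation.
Restriction to real $F$ changes $\Gamma$ by at most a factor of~2.

\begin{theorem}\label{key}
For every $\varepsilon>0$ and large $T$,
\[
 c(\log T)^{1/2}\le\Gamma(T)\le C_\varepsilon(\log T)^{1/2+\varepsilon}.
\]
The lower bound is achieved by a real $F$ with spectrum in $\frac12\sqrt T\le|n|\le3\sqrt T$.
\end{theorem}

The next two sections contain the proof.

\section{Wave packets and the lower bound}

We first work on the line.
Fix $\theta$ with $0\le\hat\theta\in C_c^\infty(-1,1)$ and $\sum_{k\in\Z}\hat\theta(\xi-k)^2=1$, where $\hat\theta(\xi)=\int\theta e^{-ix\xi}dx$.
Fix a real $\beta\in C_c^\infty(\frac12,2)$ with $\sum_{j\in\Z}\beta(2^{-j}\xi)=1$ for $\xi>0$. Put
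\[
 \theta_{w,\xi,y}(x)=w^{-1/2}\theta\big((x-y)/w\big)e^{i\xi x}.
\]
For fixed $w$, the functions with $\xi\in w^{-1}\Z$, $y\in w\Z$ form a Parseval frame in $L^2(\R)$.

Let $N\ge N_0$, $w\ge10/N$, $\xi\in[N/4,4N]$ and $0\le s\le w^2N^3$. Then
\begin{equation}\label{packet}
 e^{is\mu(D)}\theta_{w,\xi,y}(x)=w^{-1/2}e^{i(\xi x+s\mu(\xi))}\,
 \mathcal A\Big(\frac{x-y-v(\xi)s}{w},\frac{s}{w^2N^3}\Big),
\end{equation}
where $\mathcal A(z,\cdot)$ and each of its derivatives are $O((1+|z|)^{-\nu})$ for every $\nu$, uniformly in all parameters.
This holds because $w^2N^3[\mu(\xi+\eta/w)-\mu(\xi)-\mu'(\xi)\eta/w]$ is bounded on $|\eta|\le1$ with all its derivatives.
The same representation is valid after applying $\beta(D/N)$.
Below, $\nu$ is as large as we need.

Let $J$ run over the cells $[kw,(k+1)w)$, $k\in\Z$, and put
\[
 \|G\|_{(w)}=\sum_Jw^{1/2}\|G\|_{L^2(J)} .
\]
By the Cauchy--Schwarz inequality, $\|G\|_1\le\|G\|_{(w)}\le\|G\|_{(2w)}$.

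\begin{lemma}\label{cells}
If $G$ is a Schwartz function with spectrum in $[N/2,2N]$, then for $w,s$ as above
\[
 \|e^{is\mu(D)}G\|_{(w)}\asymp\sum_J\Big(w\sum_{y+v(\xi)s\in J}|\langle G,\theta_{w,\xi,y}\rangle|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The evolved packets form a Parseval frame, and $e^{is\mu(D)}G$ has the displayed coefficients in it.
Each cell $J$, with centre $x_J$, carries one packet for each $\xi$.
Multiply these packets by $d_J=1+(x-x_J)^2/w^2$.
By (\ref{packet}) the products are bounded in $L^2$, and their spectra still have bounded overlap. So they form a Bessel system.
Hence the $\ell^2$ norm of the coefficients belonging to $J$ is $\lesssim\|d_J^{-1}e^{is\mu(D)}G\|_2$.
It is also $\gtrsim\|d_JG_J\|_2$, where $G_J$ is the corresponding part of the frame expansion.
Summation over $J$ gives both inequalities.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{key}]
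Take $N=T^{1/2}$ and $w=T^{-1/4}$, so that $w^2N^3=T$.
Let $k$ be the largest integer with $2^k\le T^{1/8}$.
For $e\in\{0,1\}^k$ consider the line
\[
 x_e(t)=v(N)t+w\sum_{l=1}^ke_l2^{k-l}\Big(1-\frac{kt}{lT}\Big).
\]
Its slope is below $v(N)$ by at most $k2^kw/T=o(1/T)$, whereas $v(N)-v(2N)\asymp1/T$.
So the slope equals $v(\xi_e)$ for some $\xi_e\in[N,2N]$.
Put $U_e(t)=w^{1/2}e^{it\mu(D)}\theta_{w,\xi_e,x_e(0)}$.
Let $F$ be the $2\pi$-periodization of $\sum_e\pm U_e(0)$, with independent random signs.
Periodization commutes with the evolution and does not increase the $L^1$ norm.

The points $x_e(0)$ are $0,w,\dots,(2^k-1)w$.
Since $\hat\theta\ge0$, the periodization of $U_e(0)$ has modulus $\gtrsim1$ for $|x-x_e(0)|<w/2$.
As $\E|\sum\pm z_e|\ge\max|z_e|$, we get $\E\|F\|_1\gtrsim2^kw$.

Now let $(j-1)T/k\le t\le jT/k$.
Divide the lines into $2^{j-1}$ groups according to $e_1,\dots,e_{j-1}$.
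For $l\ge j$ we have $0\le1-kt/(lT)\le(l-j+1)/j$.
So the points $x_e(t)$ of one group lie within $O(d)$ of some $x_0$, where $d=w(1+2^{k-j}/j)$.
By (\ref{packet}) and the Cauchy--Schwarz inequality with the weight $1+(x-x_0)^2/d^2$,
\[
 \int\Big(\sum_{e\ \mathrm{in\ the\ group}}|U_e(t)|^2\Big)^{1/2}dx\lesssim(d\,2^{k-j}w)^{1/2}.
\]
Summing over the groups, we find $\E\|U(t)\|_1\lesssim2^kw\,(j^{-1}+2^{j-k})^{1/2}$.
The average over $j$ is $\lesssim2^kw\,k^{-1/2}$.
Since $k\asymp\log T$, some choice of signs gives the required ratio, and so does the real or the imaginary part of that $F$.
\end{proof}

\section{The upper bound}

Fix $0<\varepsilon<1/10$. Put $L=\log T$, and let $K\asymp L^\varepsilon$ be a power of~2.
Let $\mathcal N$ be a set of powers of 2 in $[N_0,T/K^2]$, any two of which differ by a factor of at least $L^{10}$.
Its elements are called \emph{blocks}.
Let $w_N$ be the power of 2 with $T\le w_N^2N^3<4T$.

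Until the last step of this section, $F$ is a Schwartz function on $\R$ and $U(t)=e^{it\mu(D)}F$. Put
\[
 U_N=\beta(D/N)U,\qquad Z(t)=\sum_{N\in\mathcal N}\|U_N(t)\|_{(w_N)} .
\]
We shall prove that
\begin{equation}\label{main}
 TZ(0)\lesssim K^6\sqrt L\int_0^T\|U(t)\|_1dt+\frac1L\int_0^TZ(t)\,dt .
\end{equation}

The plan is as follows.
We give each initial packet, with coefficient $c_P$, a mass $m_P$ so that $\sum\sqrt{m_P}\,|c_P|\asymp Z(0)$, while the mass of each block has density at most~1.
We then pass to narrower and narrower packets and let the mass follow the energy $|c_P|^2$.
Up to a small error, this does not decrease the sum.
The mass is stopped where it reaches density $L$ in one packet.
Most of it is stopped in packets which overlap little, and these yield a test function of size about $\sqrt L$.

\subsection{Transport of energy}

The \emph{widths} of block $N$ are the powers of 2 from the \emph{top} width $w_N$ down to the \emph{bottom} width $K/N$.
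Altogether there are $O(L)$ blocks and $O(L)$ widths.

To each width $w$ of block $N$ we assign a partition of $[0,T)$ into intervals of length at most $w^2N^3$.
At the top it is trivial.
For $w<w_N$ we cut the partition of width $2w$ at the integers of one residue class modulo $w^2N^3$.
All these classes are chosen uniformly at random and independently.

A \emph{packet} is a tuple $P=(N,w,I,\xi,y)$, where $I$ is an interval of this partition, $\xi\in w^{-1}\Z\cap[N/4,4N]$ and $y\in w\Z$.
We say that $P$ lies \emph{over} $t$ if $t\in I$.
With $t_I$ the left end of $I$, put
\begin{gather*}
 \Theta_P(t)=e^{i(t-t_I)\mu(D)}\theta_{w,\xi,y},\qquad x_P(t)=y+v(\xi)(t-t_I),\\
 \Psi_P=\beta(D/N)\Theta_P,\qquad c_P=\langle U_N(t),\Theta_P(t)\rangle=\langle U(t),\Psi_P(t)\rangle .
\end{gather*}
The coefficient $c_P$ does not depend on $t$.
A packet $P'=(N,w/2,I',\xi',y')$ is a \emph{child} of $P$ if
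\[
 I'\subset I,\qquad |\xi'-\xi|\le3/w,\qquad |y'-x_P(t_{I'})|\le Kw .
\]
Then $|x_{P'}-x_P|\le2Kw$ on $I'$.
Every packet above the bottom has children on each such $I'$, and every packet has $O(K)$ parents.

\begin{lemma}\label{flow}
For $I'\subset I$ as above, there are a stochastic matrix $q(P,P')$, supported on the pairs (parent, child), and numbers $\tilde c_P$ such that
\begin{gather}
 \sum_P|\tilde c_P|^2q(P,P')\le|c_{P'}|^2,\label{hall}\\
 \sum_J\Big(w\sum_{x_P(t)\in J}|c_P-\tilde c_P|^2\Big)^{1/2}\lesssim L^{-3}\|U_N(t)\|_{(w)}\qquad(t\in I').\label{tail}
\end{gather}
\end{lemma}

\begin{proof}
The coefficient vectors $c=(c_P)$ and $c'=(c_{P'})$ satisfy $c=Gc'$, where $G_{PP'}=\langle\Theta_{P'},\Theta_P\rangle$.
Both families are parts of Parseval frames, so $\|G\|\le1$.
Write $G=G^0+G^1$, where $G^0$ retains the pairs (parent, child).
The entries of $G^1$ vanish unless $|\xi-\xi'|\le3/w$, and by (\ref{packet})
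\[
 |G^1_{PP'}|\lesssim K^{-\nu}\big(1+|x_P(t)-x_{P'}(t)|/w\big)^{-2}\qquad(t\in I').
\]
By Schur's test $\|G^1\|\le\eta:=L^{-3}$.
Put $\tilde c=G^0c'/(1+\eta)$, so that $c-\tilde c=(\eta c+G^1c')/(1+\eta)$.
The part of $G^1$ joining two cells at distance $jw$ has norm $\lesssim\eta(1+j)^{-2}$.
Together with Lemma~\ref{cells}, this proves (\ref{tail}).

Since $\|G^0\|\le1+\eta$, the sum of $|\tilde c_P|^2$ over any set of packets is at most the sum of $|c_{P'}|^2$ over the set of their children.
By the supply--demand theorem~\cite{Gal}, this is the condition under which finitely many supplies $|\tilde c_P|^2$ can be distributed among the children without exceeding the capacities $|c_{P'}|^2$.
Each packet has finitely many children, so compactness extends the conclusion to all packets.
\end{proof}

We fix one choice of $q$ and $\tilde c$ for each $(N,w,I,I')$.

\subsection{Masses and the stopping rule}

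For a top packet put $m_P=w_N|c_P|^2/\sum|c_Q|^2$.
The sum is over the top packets of the same block with $y_Q=y_P$, and $0/0=0$.
For every block and every $y$,
\begin{equation}\label{initial}
 \sum_{P\ \mathrm{top},\ y_P=y}m_P\le w_N,
\end{equation}
and by Lemma~\ref{cells}, summing over all blocks,
\begin{equation}\label{norming}
 \sum_{P\ \mathrm{top}}\sqrt{m_P}\,|c_P|\asymp Z(0).
\end{equation}

The remaining masses, and the stopping probabilities $p_P$, are defined by induction.
At the bottom $p_P=1$.
Above the bottom, call a packet $B$ \emph{heavy} if $m_B\ge Lw_B$, and put
\[
 p_P=\min(1,s_P),\qquad s_P=\sum_Be^{-|y_B-y_P|/(Kw)} .
\]
Here $B$ runs over the heavy packets with the same $N,w,I$ as $P$ and with $|\xi_B-\xi_P|\le K/w$.
Finally,
\[
 m_{P'}=\sum_P(1-p_P)\,m_P\,q(P,P').
\]
Heavy packets have $p_P=1$, and always $s_P\lesssim K^2$. Therefore
\begin{equation}\label{bounds}
 m_P\lesssim KLw_P,\qquad s_P\lesssim K^2p_P .
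\end{equation}
Note that $x_B-x_P=y_B-y_P+O(Kw)$ on $I$ for the packets occurring in $s_P$.

Given the partitions, a \emph{thread} issuing from a top packet is a random choice of one packet on each interval of each partition of its block.
If $P$ is chosen on $I$, then the packet on $I'\subset I$ is drawn from $q(P,\cdot)$.
Each chosen packet $P$ is independently marked with probability $p_P$.
At time $t$ the thread \emph{stops} at its widest marked packet over $t$.
The choices continue to the bottom regardless of the marks.

For fixed $t$ this is a Markov chain, which may be started at any packet $P$ over $t$.
Let $\Pr_P(Q)$ be the probability that it stops at $Q$.
By the definition of the masses, for $Q$ over $t$ and any width $w\ge w_Q$ of its block,
\begin{equation}\label{balance}
 \sum_{P\ \mathrm{over}\ t,\ w_P=w}m_P\Pr\nolimits_P(Q)=p_Qm_Q .
\end{equation}

\subsection{Crossings}

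Fix a top packet $P$ of block $N$ and consider its thread.
Let $P^w(t)$ be its packet of width $w$ over $t$, with frequency $\xi^w(t)$ and position $x^w(t)$.
For powers of 2 outside $[K/N,w_N]$ we use the nearest width of the block. Then
\begin{equation}\label{drift}
 |x^{w/2}-x^w|\le2Kw,\qquad |x^{w'}-x^w|\le4Kw\quad(w'\le w),
\end{equation}
and $|\xi^w-\xi_P|\le3/w$.
A packet $Q$ over $t$ is \emph{transversal} to the thread if it belongs to another block, or if $|\xi_Q-\xi^{w_Q}(t)|>K/w_Q$. Put
\[
 \mathcal E(t)=\sum_{Q\ \mathrm{transversal}}\frac{p_Qm_Q}{w_Q}\exp\Big(-\frac{|x_Q(t)-x^{w_Q}(t)|}{Kw_Q}\Big).
\]
From now on $\E$ includes averaging over the partitions.

\begin{lemma}\label{cross}
For every top packet, $\E\int_0^T\mathcal E(t)\,dt\lesssim KLT$.
\end{lemma}

\begin{proof}
Take a second top packet $P_*$, of block $N_*$, and a thread from it which is independent of the first one given the partitions.
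Put $\sigma=|v(\xi_P)-v(\xi_{P_*})|$ and $w_0=\max(w_N,w_{N_*})$.
Call a power of two $w\in[K/N_*,w_0]$ \emph{admissible} if $N_*\ne N$ or $|\xi_P-\xi_{P_*}|\ge K/(2w)$.
The second thread can stop at a transversal packet only at an admissible width.
We discard those $P_*$ for which there is none.

Let $w$ be admissible, and let $I$ be an interval of the common refinement of the two partitions at width $w$.
On $I$ the function $x^w-x_*^w$ is linear, with slope of modulus $\asymp\sigma$. Moreover,
\begin{equation}\label{sigma}
 \sigma wM^3\gtrsim K\qquad\mbox{if } M\in\{N,N_*\},\ wM\ge K .
\end{equation}
Both facts hold because $\sigma\asymp|\xi_P-\xi_{P_*}|N^{-3}$ within one block, and $\sigma\asymp\min(N,N_*)^{-2}$ for different blocks.
In particular, $Kw_0\lesssim\sigma T$. Put
\[
 \psi_w(t)=\exp\Big(-\Big(\frac{|x^w(t)-x_*^w(t)|}{Kw}-8\Big)_+\Big).
\]
By (\ref{drift}), $\psi_{w/2}\le\psi_w$. On $I$ the function $\psi_w$ is unimodal, and
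\begin{equation}\label{window}
 \int_I\psi_w\,dt\lesssim\frac{Kw}\sigma\sup_I\psi_w .
\end{equation}

Let $\Phi_w$ be the sum of $\sup_I\psi_w$ over those $I$ on which the second thread has not stopped at a width larger than $w$.
Let $\Phi_w'$ be the part of this sum where it stops at width $w$.
When $I$ is cut, the sum of the suprema of a unimodal function over the pieces exceeds its supremum over $I$ by at most the sum of its values at the cuts.
The new cuts are independent of all choices at widths $\ge w$.
By (\ref{window}), the sum of $\psi_w$ over the integers of $I$ is $\lesssim(1+Kw/\sigma)\sup_I\psi_w$. Hence
\[
 \E\Phi_{w/2}\le(1+\delta_w)\,\E(\Phi_w-\Phi_w'),\qquad
 \delta_w\lesssim\sum_{M\in\{N,N_*\},\ wM\ge K}\frac{1+Kw/\sigma}{w^2M^3}.
\]
By (\ref{sigma}), the sum of $\delta_w$ over the admissible widths is $O(1)$. Therefore
\[
 \sum_{w\ \mathrm{admissible}}\E\Phi_w'\lesssim\sup_{[0,T)}\psi_{w_0}\lesssim\exp\Big(-c\,\frac{|y_P-y_{P_*}|}{\sigma T}\Big).
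\]
Together with (\ref{balance}) and (\ref{window}), this gives
\[
 \E\int_0^T\mathcal E\,dt\lesssim\sum_{P_*}m_{P_*}\frac K\sigma\exp\Big(-c\,\frac{|y_P-y_{P_*}|}{\sigma T}\Big).
\]
Group the packets $P_*$ by their block and by the dyadic size of $\sigma$.
Since $w_{N_*}\lesssim\sigma T$, each group contributes $O(KT)$ by (\ref{initial}).
Block $N$ contains $O(L)$ groups, and every other block contains $O(1)$.
\end{proof}

\subsection{Good packets}

A packet $Q$ above the bottom, lying over $t$, is \emph{good at $t$} if
\[
 \mathcal L(Q,t):=\sum p_{Q'}\le K^5 .
\]
The sum is over the packets $Q'$ of all blocks which lie over $t$, are above the bottom, and satisfy $w_{Q'}\ge w_Q$ and $|x_{Q'}(t)-x_Q(t)|\le2Kw_{Q'}$.

At the bottom we use cancellation between the blocks.
Block $N$ has $O(T/(K^2N))$ bottom intervals.
Choose a smooth function $0\le\chi_N(t)\le1$ which vanishes near their ends, equals 1 at distance at least $KN$ from them, and satisfies $|\chi_N^{(j)}|\lesssim(KN)^{-j}$.
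With $\sign z=z/|z|$ and $\sign0=0$, put
\begin{gather*}
 W_N(x,t)=\chi_N(t)\sum_Q\sqrt{m_Q}\,(\sign c_Q)\,\Psi_Q(x,t),\\
 \Sigma_N=\sum_{M\le N}W_M,\qquad \Sigma_N^*=\max_{M<N}|\Sigma_M|,\qquad \Lambda=K^2\sqrt L .
\end{gather*}
Here $Q$ runs over the bottom packets of block $N$ over $t$, $M$ runs over blocks, and an empty maximum is zero.
A block has $O(K)$ bottom frequencies, so (\ref{packet}) and (\ref{bounds}) give
\begin{equation}\label{W}
 |W_N|\lesssim\Lambda,\qquad|\partial_xW_N|\lesssim N\Lambda,
\end{equation}
even with absolute values inside the sums.
A bottom packet $Q$ of block $N$ over $t$ is \emph{good at $t$} if $\chi_N(t)=1$ and $\Sigma_N^*(x_Q(t),t)\le\Lambda$.

For $P$ over $t$, let $h_P(t)$ be the sum of $\Pr_P(Q)$ over all $Q$ which are good at $t$.

\begin{lemma}\label{good}
For every top packet, $\E\int_0^Th_P(t)\,dt\ge T/2$.
\end{lemma}

\begin{proof}
Choose $t$ uniformly in $[0,T)$. We show that the thread stops at a bad packet with probability $o(1)$.

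Suppose that it stops at $Q$ above the bottom.
In $\mathcal L(Q,t)$ replace $p_{Q'}$ by $s_{Q'}$.
Each heavy packet then occurs for $O(K^2)$ packets $Q'$, and (\ref{drift}) yields
\[
 \mathcal L(Q,t)\lesssim K^2\sum_{B\ \mathrm{heavy\ over}\ t,\ w_B\ge w_Q}\exp\Big(-\frac{|x_B(t)-x^{w_B}(t)|}{Kw_B}\Big).
\]
The transversal $B$ contribute at most $\mathcal E(t)/L$ to the last sum.
The others, at a width $w$ of block $N$, contribute $\lesssim s_{P^w(t)}\lesssim K^2p_{P^w(t)}$.
The expected sum of $p_{P^w(t)}$, from the top down to the stopping width, is the total stopping probability, which is~1.
By Lemma~\ref{cross}, the mean of $\mathcal L(Q,t)$ is $O(K^4)$, if we count it as zero at the bottom.
So it exceeds $K^5$ with probability $O(1/K)$.

Now let $x(t)=x^{K/N}(t)$ be the bottom path of the thread, and put $X_M(t)=W_M(x(t),t)$ for $M<N$.
By the Cauchy--Schwarz inequality,
\[
 |X_M(t)|^2\lesssim K\sum_Q\frac{m_Q}{w_Q}\Big(1+\frac{|x(t)-x_Q(t)|}{w_Q}\Big)^{-\nu},
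\]
where $Q$ runs over the bottom packets of block $M$ over $t$.
By (\ref{bounds}), the terms with $|x(t)-x_Q(t)|>Kw_Q$ contribute $O(1/L)$. So (\ref{drift}) gives
\begin{equation}\label{diag}
 \sum_{M<N}|X_M|^2\lesssim K\mathcal E+1 .
\end{equation}

The functions $X_M$ are almost orthogonal.
On a bottom interval $I$ of block $N$, the path $x(t)$ is linear with slope $O(N^{-2})$.
By (\ref{packet}), each term of $X_M$ is then an exponential of frequency $\xi\dot x+\mu(\xi)\asymp1/M$ times a smooth amplitude.
Each differentiation of the amplitude gains a factor $O(1/(KM))$.
For $M<M'<N$ we also have $|X_{M'}^{(j)}|\lesssim\Lambda(M')^{-j}\le\Lambda(KM)^{-j}$.
Repeated integration by parts gives
\[
 \Big|\int_IX_M\overline{X_{M'}}\,dt\Big|\lesssim\Lambda^2\big(K^{-\nu}|I|+M\big).
\]
Since $M/N\le L^{-10}$, the sum over $I$ is $O(\Lambda^2L^{-10}T)$.

We finish by the Rademacher--Menshov argument.
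Number the $O(L)$ blocks below $N$ consecutively.
Each initial segment is a disjoint union of $O(\log L)$ dyadic segments, and each index lies in $O(\log L)$ dyadic segments. Thus
\[
 \int_0^T\Sigma_N^*(x(t),t)^2dt\lesssim(\log L)^2\sum_{M,M'<N}\Big|\int_0^TX_M\overline{X_{M'}}\,dt\Big| .
\]
By (\ref{diag}) and Lemma~\ref{cross}, the expectation is $O((\log L)^2K^2LT)$.
Hence $\Sigma_N^*(x(t),t)>\Lambda$ with probability $O((\log L)^2/K^2)$.
Finally, $\chi_N(t)\ne1$ with probability $O(1/K)$.
\end{proof}

\begin{lemma}\label{test}
For all partitions and all $t\in[0,T)$,
\[
 \sum_{Q\ \mathrm{good\ at}\ t}p_Q\sqrt{m_Q}\,|c_Q|\lesssim K^6\sqrt L\,\|U(t)\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\sum'$ denote summation over the good packets above the bottom. For every $x$,
\begin{equation}\label{overlap}
 {\sum_{|x-x_Q(t)|\le Kw_Q}}'\;p_Q\le K^5,
\end{equation}
because this sum is at most $\mathcal L(Q,t)$ for its narrowest packet $Q$.
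By (\ref{packet}) and (\ref{bounds}),
\[
 {\sum}'p_Q\sqrt{m_Q}\,|c_Q|\lesssim\sqrt{KL}\int|U(x,t)|\;{\sum}'p_Q\Big(1+\frac{|x-x_Q(t)|}{w_Q}\Big)^{-\nu}dx .
\]
The inner sum is $O(K^5)$.
Indeed, (\ref{overlap}) bounds the terms with $|x-x_Q(t)|\le Kw_Q$.
Applied at the points of $x+Kw\Z$, it shows that the remaining terms of each of the $O(L)$ widths $w$ add up to $O(K^{5-\nu})$.

For the bottom packets put
\[
 \alpha_N=\min\big(1,(2-\Sigma_N^*/\Lambda)_+\big),\qquad W=\sum_N\alpha_NW_N .
\]
At each point $\alpha_N$ is nonincreasing in $N$, and $\alpha_N>0$ implies $|\Sigma_N|\lesssim\Lambda$.
Summation by parts gives $|W|\lesssim\Lambda$.
By (\ref{W}), $\alpha_N$ is Lipschitz in $x$ with constant $O(NL^{-10})$, while the bottom packets have width $K/N$. Therefore
\[
 \langle U(t),\alpha_NW_N\rangle=\chi_N(t)\sum_Q\alpha_N(x_Q(t),t)\sqrt{m_Q}\,|c_Q|+O\big(KL^{-10}\Lambda\|U(t)\|_1\big).
\]
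All terms of this sum are nonnegative, and the good ones have $\chi_N=\alpha_N=1$.
Summing over $N$, we see that the good bottom packets contribute $O(\Lambda\|U(t)\|_1)$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{key}}

Fix the partitions, a time $t$ and a block $N$.
Let $Y_w=\sum h_P\sqrt{m_P}\,|c_P|$, the sum being over the packets of this block of width $w$ over $t$.
Above the bottom,
\[
 h_P=p_P\mathbf 1_{\{P\ \mathrm{good}\}}+(1-p_P)\sum_{P'}q(P,P')h_{P'} ,
\]
and at the bottom only the first term is present.
By the Cauchy--Schwarz inequality and (\ref{hall}),
\[
 \sum_P(1-p_P)\sqrt{m_P}\,|\tilde c_P|\,q(P,P')\le\sqrt{m_{P'}}\,|c_{P'}| .
\]
Consequently,
\begin{equation}\label{step}
 Y_w\le Y_{w/2}+\sum_{P\ \mathrm{good}}p_P\sqrt{m_P}\,|c_P|+\sum_Ph_P\sqrt{m_P}\,|c_P-\tilde c_P| .
\end{equation}

To estimate the last sum, take a cell $J$ of length $w$. By (\ref{balance}), (\ref{drift}) and (\ref{bounds}),
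\[
 \sum_{x_P(t)\in J}h_Pm_P\lesssim KL\sum p_Qw_Q ,
\]
where $Q$ runs over the good packets of block $N$ with $w_Q\le w$ and with $x_Q(t)$ within $4Kw$ of $J$.
Integrating (\ref{overlap}) over the $5Kw$-neighbourhood of $J$, we see that the packets above the bottom contribute $O(K^5w)$ to $\sum p_Qw_Q$.
The bottom ones contribute $O(K^2w)$ by counting.
So $\sum_{x_P(t)\in J}h_P^2m_P\lesssim L^2w$.
By the Cauchy--Schwarz inequality in each cell and (\ref{tail}), the last sum in (\ref{step}) is $O(L^{-2}\|U_N(t)\|_{(w_N)})$.

Now add (\ref{step}) over the widths and the blocks, and use Lemma~\ref{test}:
\[
 \sum_{P\ \mathrm{top}}h_P(t)\sqrt{m_P}\,|c_P|\lesssim K^6\sqrt L\,\|U(t)\|_1+Z(t)/L .
\]
The top masses and coefficients are not random.
Integrating in $t$ and taking the expectation, we obtain (\ref{main}) from Lemma~\ref{good} and (\ref{norming}).

Apply (\ref{main}) to the solution $U(x,s+t)$ if $0\le s\le T$, and to the solution $\overline{U(-x,s-t)}$ if $T\le s\le2T$.
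This bounds the finite number $\sup_{[0,2T]}Z$, and for large $T$ the last term of (\ref{main}) is absorbed.
The powers of 2 in $[N_0,T/K^2]$ split into $O(\log L)$ sets $\mathcal N$. Hence
\begin{equation}\label{besov}
 \sum_{N_0\le N\le T/K^2}\|\beta(D/N)F\|_1\lesssim\frac{K^7\sqrt L}T\int_0^{2T}\|U(t)\|_1dt .
\end{equation}

Finally, let $F$ be a trigonometric polynomial.
Apply (\ref{besov}) to $F(x)\theta(x/n)$, divide by $n$ and let $n\to\infty$.
Each multiplier involved commutes with the factor $\theta(x/n)$ up to an error $O(1)$ in $L^1(\R)$, uniformly in $t\le2T$.
So (\ref{besov}) holds on $\mathcal T$.
Complex conjugation gives the same bound for the negative frequencies.
The finitely many low modes are bounded by $|c_n|\le\|U(t)\|_1$.
For the remaining part $\Pi=\sum_{N>T/K^2}(\beta(D/N)+\beta(-D/N))$ write
\[
 \Pi F=\Pi U(t)+\Pi\big(e^{-it\mu(D)}-1\big)U(t).
\]
The operator $\Pi$ is uniformly bounded in $L^1$.
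The function $\beta(\xi)(e^{-it\mu(N\xi)}-1)$ has $C^2$ norm $O(T/N)$, so its Fourier transform has $L^1$ norm $O(T/N)$.
Thus $\|\Pi F\|_1\lesssim K^2\|U(t)\|_1$ for $t\le2T$.
Altogether $\Gamma(2T)\lesssim L^{1/2+7\varepsilon}$, and $\varepsilon$ is arbitrarily small. \qed

\section{The limit body}

Let $\mathsf M$ denote the mean value of an almost periodic function. The limit
\[
 H_\Omega(F)=\lim_{T\to\infty}H_T(F)/T=\mathsf M|\zeta_F|
\]
exists for every trigonometric polynomial. It defines the limit body $\Omega=\{\rho\le1\}$, where
\[
 \rho(g)=\sup_{F\ne0\ \mathrm{real}}\langle g,SF\rangle/H_\Omega(F).
\]
For the homogeneous string $\rho(g)=2\pi\|g\|_\infty$ \cite{OF}. In our case the answer is different.

Let $V_M$ be the de la Vall\'ee Poussin operator.
It preserves the frequencies $|n|\le M$, removes those with $|n|\ge2M$, and has norm at most 3 in $L^1$ and in $L^\infty$.

\begin{theorem}\label{limit}
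For large $T$ and $M^3\le T$,
\begin{equation}\label{low}
 \|V_MF\|_2\lesssim H_T(F)/T .
\end{equation}
Consequently $H_\Omega(F)\asymp\|F\|_2$ and $\rho(g)\asymp\|g\|_2$.
\end{theorem}

\begin{proof}
We use Zygmund's $L^4$ argument~\cite{Zyg}.
Let $G$ be the part of $V_MU$ with frequencies $n\ge N_0$.
The coefficient of $e^{ikx}$ in $G^2$ is an exponential sum in $t$ with frequencies $\mu(n)+\mu(k-n)$, $n\ge k/2$.
Since $\mu''\gtrsim M^{-3}$ on $[N_0,2M]$, they are separated by $\gtrsim M^{-3}\ge1/T$.
For such frequencies the mean square over $[0,T]$ is bounded by a constant times the sum of the squared moduli of the coefficients~\cite{Ing}. Hence
\[
 \frac1T\int_0^T\|G(t)\|_4^4\,dt\lesssim\|V_MF\|_2^4 .
\]
The same holds for the frequencies $n\le-N_0$ and, trivially, for $|n|<N_0$.
Since $\|V_MU(t)\|_2$ is constant, H\"older's inequality gives $\|V_MF\|_2\lesssim\frac1T\int_0^T\|V_MU\|_1dt$.
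Now (\ref{low}) follows from Lemma~\ref{reduction}.

Letting $T\to\infty$ we get $\|F\|_2\lesssim H_\Omega(F)$.
The converse follows from $\mathsf M|\zeta_F|^2=\sum|c_n|^2$.
The assertion on $\rho$ follows because $S$ is invertible in $L^2$.
\end{proof}

\section{Asymptotics of the minimum time}

We can now state the main results.

\begin{theorem}\label{worst}
Let $a$ be smooth, positive, even and not constant.
A state $g$ can be stopped if and only if $g\in L^\infty$.
For every $\varepsilon>0$ and all large $R$,
\[
 cR(\log R)^{1/2}\le\tau_*(R)\le C_\varepsilon R(\log R)^{1/2+\varepsilon}.
\]
\end{theorem}

\begin{proof}
For each $T$ we have $H_T(F)\le C_T\|SF\|_1$, so a state that can be stopped is bounded.
By Lemma~\ref{reduction},
\[
 \sup_{\|g\|_\infty\le R}\rho_T(g)=R\sup_{F\ne0\ \mathrm{real}}\frac{T\|SF\|_1}{H_T(F)}\asymp R\,\Gamma(T).
\]
By Theorem~\ref{key}, this exceeds $T$ for $T=cR(\log R)^{1/2}$ with small $c$.
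It is at most $T$ for $T=C_\varepsilon R(\log R)^{1/2+\varepsilon}$ with large $C_\varepsilon$.
It remains to apply (\ref{dual}).
\end{proof}

For $\gamma>0$, let $\mathcal C_\gamma$ be the Banach space of real continuous functions on $\mathcal T$ with finite norm
\[
 \|g\|_\infty+\sup_{0<s\le1/2}|\log s|^\gamma\,\|g(\cdot+s)-g\|_\infty .
\]
It contains all H\"older continuous states.

\begin{theorem}\label{threshold}
Let $a$ be as in Theorem~\ref{worst}.
\begin{enumerate}
 \item If $\gamma>1/2$, then $\lim_{\lambda\to+\infty}\tau(\lambda g)/\lambda=\rho(g)$ for every $g\in\mathcal C_\gamma$.
 \item If $0<\gamma<1/2$, then $\limsup_{\lambda\to+\infty}\tau(\lambda g)/\lambda=\infty$ for all $g$ in a residual subset of $\mathcal C_\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By (\ref{dual}) it suffices to show that $\rho_T(g)\to\rho(g)$.
The definitions give $\liminf\rho_T(g)\ge\rho(g)$.
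For the converse, take a sequence $T\to\infty$ and real $F_T$ with $H_T(F_T)=T$ and $\langle g,SF_T\rangle\to\limsup\rho_T(g)$.
Put $M=\lfloor T^{1/3}\rfloor$.
Jackson's theorem gives $\|g-V_Mg\|_\infty=O((\log T)^{-\gamma})$.
By Lemma~\ref{reduction} and Theorem~\ref{key} with $\varepsilon<\gamma-1/2$,
\[
 |\langle g,S(F_T-V_MF_T)\rangle|\lesssim\big(\|g-V_Mg\|_\infty+M^{-1/2}\|g\|_2\big)\,\Gamma(T)\to0 .
\]
By (\ref{low}) we may assume that $V_MF_T$ converges weakly in $L^2$ to some $F=\sum c_ne^{inx}$.
We have to prove that $\langle g,SF\rangle\le\rho(g)$.

Let $z(t)$ be a finite exponential sum with real frequencies and $|z|\le1$.
Let $\chi\in C_c^\infty(0,1)$, $0\le\chi\le1$.
The Fourier coefficients of $F_T$ are uniformly bounded by Lemma~\ref{reduction}, and they converge to $c_n$.
Since $\hat\chi$ decreases rapidly,
\[
 \frac1T\int_0^T\chi(t/T)\,\zeta_{F_T}(t)z(t)\,dt\to\Big(\int\chi\Big)\sum_nc_n\mathsf M(e^{i\omega_nt}z),
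\]
where the last sum is finite.
The left-hand side has modulus at most 1, and $\int\chi$ can be taken close to 1. So the sum has modulus at most 1.
For the symmetric partial sums $F^k$ of $F$, Bessel's inequality now gives
$|\mathsf M(\zeta_{F^k}z)|\le1+\|F-F^k\|_2$.
Taking for $z$ polynomials in $\zeta_{F^k}$ which approximate its sign, we get $H_\Omega(F^k)\le1+\|F-F^k\|_2$.
Hence $\langle g,SF\rangle=\lim\langle g,SF^k\rangle\le\rho(g)$.

(2) Let $F$ be the real polynomial from Theorem~\ref{key}.
Put $M=\lceil3\sqrt T\rceil$ and $g_T=V_M\sign F$.
Then $\|g_T\|_\infty\le3$ and $\|g_T'\|_\infty\lesssim M$, so the norm of $g_T$ in $\mathcal C_\gamma$ is $O((\log T)^\gamma)$.
By Lemma~\ref{reduction}, $\langle g_T,SF\rangle=(1+O(T^{-1/4}))\|F\|_1$, and thus $\rho_T(g_T)\gtrsim(\log T)^{1/2}$.
So the continuous seminorms $\rho_T$, with $T$ a large integer, are not uniformly bounded on the unit ball of $\mathcal C_\gamma$.
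By the Banach--Steinhaus theorem, for each $g$ in a residual set there are $T_j\to\infty$ with $\rho_{T_j}(g)\to\infty$.

Put $\lambda_j=2T_j/\rho_{T_j}(g)$. By Theorem~\ref{key}, $\lambda_j\to\infty$.
By (\ref{dual}), $\tau(\lambda_jg)>T_j$, that is, $\tau(\lambda_jg)/\lambda_j>\rho_{T_j}(g)/2\to\infty$.
\end{proof}

Thus the exponent $1/2$ is sharp in both theorems.
We do not know whether the factor $(\log R)^\varepsilon$ in Theorem~\ref{worst} can be removed, or what happens at $\gamma=1/2$.
The controls behind our upper bounds are obtained by duality, and their realization by a feedback is not addressed here.

\begin{thebibliography}{99}

\bibitem{GO} E.~V. Goncharova and A.~I. Ovseevich, Comparative analysis of the asymptotic dynamics of reachable sets to linear systems, J. Comput. Syst. Sci. Int. {\bf 46} (2007), 505--513.

\bibitem{FO1} A.~Fedorov and A.~Ovseevich, Asymptotic control theory for a system of linear oscillators, arXiv:1308.6090.

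\bibitem{OF} A.~Ovseevich and A.~Fedorov, Asymptotically optimal control for a simplest distributed system, arXiv:1612.01485.

\bibitem{FO2} A.~Fedorov and A.~Ovseevich, Asymptotic control theory for a closed string, arXiv:1704.08623.

\bibitem{LO} L.~Lokutsievskiy and A.~Ovseevich, Asymptotic control theory for a closed string II, arXiv:2202.09087.

\bibitem{GL} M.~Gugat and G.~Leugering, $L^\infty$-norm minimal control of the wave equation: on the weakness of the bang-bang principle, ESAIM Control Optim. Calc. Var. {\bf 14} (2008), 254--283.

\bibitem{HLP} A.~Haraux, T.~Liard and Y.~Privat, How to estimate observability constants of one-dimensional wave equations? Propagation versus spectral methods, J. Evol. Equ. {\bf 16} (2016).

\bibitem{JKSW} P.~Jaming, K.~Kellay, C.~Saba and Y.~Wang, On $L^1$-norms for non-harmonic trigonometric polynomials with sparse frequencies, arXiv:2409.07093.

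\bibitem{Fef} C.~Fefferman, The multiplier problem for the ball, Ann. of Math. {\bf 94} (1971), 330--336.

\bibitem{Saw} E.~Sawyer, Families of plane curves having translates in a set of measure zero, Mathematika {\bf 34} (1987), 69--76.

\bibitem{Kei} U.~Keich, On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\R^2$, Bull. London Math. Soc. {\bf 31} (1999), 213--221.

\bibitem{Cor} A.~C\'ordoba, The Kakeya maximal function and the spherical summation multipliers, Amer. J. Math. {\bf 99} (1977), 1--22.

\bibitem{GMW} L.~Guth, D.~Maldague and H.~Wang, Improved decoupling for the parabola, J. Eur. Math. Soc. {\bf 26} (2024), 875--917.

\bibitem{Aar} S.~Aaronson, Quantum computing and hidden variables, Phys. Rev. A {\bf 71} (2005), 032325.

\bibitem{Mar} V.~A. Marchenko, Sturm--Liouville Operators and Applications, Birkh\"auser, Basel, 1986.

\bibitem{Ing} A.~E. Ingham, Some trigonometrical inequalities with applications to the theory of series, Math. Z. {\bf 41} (1936), 367--379.

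\bibitem{Gal} D.~Gale, A theorem on flows in networks, Pacific J. Math. {\bf 7} (1957), 1073--1082.

\bibitem{Zyg} A.~Zygmund, On Fourier coefficients and transforms of functions of two variables, Studia Math. {\bf 50} (1974), 189--201.

\end{thebibliography}

\end{document}
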